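# Regret-Minimizing Plurality Voters with a Common Uncertainty Level Can Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

In Meir's nonatomic model of Plurality voting under uncertainty, a voter who minimizes worst-case regret moves to her favorite possible winner. Meir proved that this rule converges from the truthful profile when all voters share one uncertainty level $r$. He asked whether a common level also rules out cycles from other profiles.

We show that it does not, for any $r>0$, under the multiplicative distance and an unrestricted order of moves. We also determine how many candidates a cycle needs. For $0<r\le 1/80$ the answer is exactly five, and a population that is uniform over the 120 preference orders already cycles. As $r\to\infty$ the answer is $(\sqrt{8/3}+o(1))\,r$. Our lower bounds allow arbitrary simultaneous moves, whereas our cycles need only one arbitrarily small set of voters to move at a time.

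## 1 Introduction

Imagine an electorate in which everybody reads the same poll and trusts it to the same degree. The poll gives four candidates 34%, 33%, 20% and 13%, and everyone believes that each figure may be off by a factor of $1.1$. Then all agree that only the first two can win. A natural response is to support the better of these two, and to reconsider when the next poll appears.

Meir [1], building on Meir, Lev and Rosenschein [2], derived this response from the minimization of *worst-case regret* (WCR). He compared it with *local dominance*, under which a voter changes her vote only if the change cannot hurt her. Local dominance always converges in his model. For WCR he proved two results. Voters with a common uncertainty level converge if they start truthfully [1, Prop. 9], and voters with different levels may have no equilibrium at all [1, Prop. 10]. The case in between, a common level and an arbitrary start, is posed as an open question in [1, Section 5].

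There is a good reason to expect convergence in that case. A candidate who is written off can only lose votes. He can return to the race only if the leader weakens, and the leader weakens only when voters leave her for possible winners whom they prefer. The supply of such voters seems bound to run out.

### 1.1 Research goals

We ask whether this supply can be renewed forever, and how many candidates that takes. Let $m^*(r)$ be the smallest number of candidates in a WCR game that has common uncertainty level $r$ and contains a cycle. Throughout, the distance is multiplicative, and WCR voters follow the rule identified in [1]: move to the favorite possible winner. Section 3 discusses a boundary case in which this rule and literal regret can differ.

### 1.2 Our contribution

We answer Meir's question in the negative for every positive uncertainty level, and prove the following.

- If $0<r\le 1/80$, then $m^*(r)=5$ (Theorems 3 and 5).
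- For every $r>0$, we have $1+\sqrt{8/3}\,(1+r)<m^*(r)<\infty$ (Theorems 4 and 6).
- The constant is sharp: $m^*(r)/r\to\sqrt{8/3}$ as $r\to\infty$ (Theorem 6).

Thus the truthful start in [1, Prop. 9] cannot be dropped in general. It can be dropped when there are few candidates relative to the uncertainty. Our cycles depend on a carefully chosen order of moves, but not on simultaneous moves, ties or overshooting.

## 2 The Formal Model

**Basic notations.** There is a set $M$ of $m$ candidates. As in [1], the population is divided into finitely many sets of equal mass $\epsilon$, which we call *units*. The voters of unit $i$ share a strict preference order and move together. We write $Q_i(c)$ for the rank of $c$ in this order, with $1$ the best.

A profile $\mathbf a$ assigns a candidate $a_i$ to each unit. The score $s(c)$ is the mass voting for $c$. Only ratios of scores matter, so we do not normalize the total mass.

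**Dynamics and cycles.** Each unit has a response to the current scores, specified below. In a *step*, a nonempty set of units change their votes to their responses, and the others stay. A *cycle* is a nonempty sequence of steps that ends at its initial profile. A game is *acyclic* if it has no cycle.

## 3 Uncertainty and Regret

All voters have the same uncertainty level $r>0$. At scores $\mathbf s$ they consider $\mathbf s'$ possible if $s(c)/(1+r)\le s'(c)\le(1+r)s(c)$ for every $c$. Any tie-breaking order is possible. A voter who supports one of the tied leaders of $\mathbf s'$ elects that candidate, and otherwise her vote has no effect. Put
$$\theta=(1+r)^{-2},\qquad \tau(\mathbf s)=\theta\max_c s(c).$$
We call $\tau$ the *threshold*. The *possible winners* are $W(\mathbf s)=\{c:s(c)\ge\tau(\mathbf s)\}$.

The regret of a vote in $\mathbf s'$ is the utility lost relative to the best vote in $\mathbf s'$. Its worst-case regret is the maximum over all possible $\mathbf s'$. Following [1, Lemma 7], we use the following rule.

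**Definition 1 (WCR response).** If $|W(\mathbf s)|\ge2$, a voter's response is her favorite member of $W(\mathbf s)$. Otherwise all regrets vanish and she keeps her vote.

We reprove that lemma, because it needs a qualification when a score lies exactly on the threshold.

**Lemma 1.** *Let $|W(\mathbf s)|\ge2$. A voter's favorite possible winner is her unique minimizer of worst-case regret if either (i) no score equals $\tau(\mathbf s)$, or (ii) her utilities are $u(c)=2^{-Q_i(c)}$.*

*Proof.* Let $y$, $y_2$ and $w$ be her best, second-best and worst members of $W(\mathbf s)$. Whenever $y$ can be elected, voting for $y$ elects it. So this vote has regret at most $u(y_2)-u(w)$.

Set the scores of $y$ and $w$ to $(1+r)\min\{s(y),s(w)\}$, divide all other scores by $1+r$, and put $y$ last in the tie-breaking order. This state is possible, and $y,w$ are among its leaders. In case (i) they are the only leaders, so every vote other than $y$ has regret $u(y)-u(w)$. In case (ii) every such vote has regret at least $u(y)-u(y_2)\ge u(y_2)$. Both bounds exceed $u(y_2)-u(w)$. ∎

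Some qualification is needed. Suppose that three candidates have utilities $1,\,0.9,\,0$, the second is the sole leader, the first is above the threshold, and the third is exactly on it. Then voting for the leader minimizes regret. Our acyclicity theorems concern Definition 1, which disregards this boundary effect. Our cycles do not exploit it, since they have the following property.

**Definition 2 (Robust cycle).** A cycle is *robust* if in each step some voters with a common order move from one candidate to another candidate $y$, and the following hold on the whole segment between the old and new score vectors:

- $y$ and at least one other candidate are strictly above the threshold;
- every candidate whom the movers prefer to $y$ is strictly below it.

The steps of a robust cycle can be split into arbitrarily small moves. The cycle also survives small changes in $r$ and in the masses of the voter groups. We may therefore construct it with real masses and then make them rational.

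A robust cycle also gives a cycle in the finite model of [1], with one voter moving at a time and the utilities of Lemma 1(ii). Replace each unit by so many voters that all margins exceed the effects of rounding and of the voter's own ballot. Then $y$ can tie for the lead and nobody preferred to $y$ can win, which is all that the proof of (ii) uses.

## 4 Convergence with Few Candidates

Consider a step from $\mathbf s$ to $\mathbf s'$, and write $\Delta$ for the change in a quantity. Let $W=W(\mathbf s)$ and $q=|M\setminus W|$, so that $q\le m-2$. Let $C$ be the moving mass that starts outside $W$, and $T$ the moving mass that starts inside $W$. All movers end in $W$.

The *depth* of unit $i$ is $d_i=Q_i(a_i)-1$. We use two facts about it. Every mover ends at depth at most $q$, and a mover who starts in $W$ strictly decreases her depth.

**Lemma 2.** *Suppose that some function $\Psi$ on profiles satisfies $C+q\,\Delta\tau+\Delta\Psi\ge0$ in every step. Then the game is acyclic.*

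*Proof.* Let $D(\mathbf s)=\sum_c\max\{0,\tau(\mathbf s)-s(c)\}$. Then
$$D(\mathbf s')\ \ge\ \sum_{c\notin W}\bigl(\tau(\mathbf s')-s'(c)\bigr)\ =\ D(\mathbf s)+C+q\,\Delta\tau .$$
The inequality is strict if some member of $W$ stops being a possible winner. Hence $D+\Psi$ never decreases, and it increases in every such step.

Along a cycle, therefore, no candidate leaves $W$, and so $W$ is constant. But then each unit moves at most once, and the profile cannot recur. ∎

**Theorem 3.** *For every $r>0$, a WCR game with common level $r$ and at most four candidates is acyclic.*

*Proof.* Let $\sigma$ be the sum of the two highest scores, and let $\Lambda=\epsilon\sum_i d_i$. Then $\Delta\Lambda\le qC-T$. By Lemma 2 with $\Psi=\sigma-\tau-\Lambda$, it suffices to show that
$$(q-1)(\Delta\tau-C)+\Delta\sigma+T\ \ge\ 0. \tag{1}$$
The two leading candidates belong to $W$, so $\Delta\sigma\ge-T$. This proves (1) for $q=1$.

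If $q=0$, then $C=0$. We have $\sigma-\tau=(1-\theta)\sigma+\theta s_{(2)}$, where $s_{(2)}$ is the second-highest score. Each of $\sigma$ and $s_{(2)}$ falls by at most $T$, which gives (1).

If $q=2$, then $W$ consists of the two leading candidates, so $\Delta\sigma\ge C$. Also $\Delta\tau\ge-\theta T\ge -T$, and (1) follows. ∎

For larger $m$ we give different weights to different depths.

**Theorem 4.** *A WCR game with common level $r>0$ is acyclic if $m\le1+\sqrt{8/3}\,(1+r)$.*

*Proof.* Let $\ell=m-2$, and define
$$v_j=\frac{\ell}{4}+\max\Bigl\{0,\frac\ell2-j\Bigr\}\quad(0\le j\le\ell),\qquad V(d)=\sum_{j<d}v_j .$$
The weights are nonincreasing and satisfy $|j-3\ell/4|\le v_j$. Moreover,
$$V(\ell+1)\le\frac{\ell(\ell+1)}4+\frac{(\ell+1)^2}8\le\frac38(m-1)^2\le\frac1\theta .$$

Let $\Lambda=\epsilon\sum_iV(d_i)$. A mover from outside $W$ increases $V(d_i)$ by at most $V(q)$. A mover from inside $W$ ends at some depth $j\le q$, and decreases $V(d_i)$ by at least $v_j\ge v_q$. Thus $\Delta\Lambda\le V(q)C-v_qT$.

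Take $\Psi=-\frac{3\ell}{4}\tau-\theta\Lambda$. Since $|\Delta\tau|\le\theta(C+T)$,
$$C+q\,\Delta\tau+\Delta\Psi\ \ge\ C-\theta v_q(C+T)-\theta V(q)C+\theta v_qT\ =\ C\bigl(1-\theta V(q+1)\bigr)\ \ge\ 0 .$$
Lemma 2 applies. ∎

## 5 Cycles with WCR Voters

### 5.1 Five candidates

**Theorem 5.** *Let $0<r\le1/80$ and $m=5$. For some $N$, the population with $N$ units of each of the 120 preference orders has a robust cycle. Every unit moves in this cycle, and every candidate is at some time the unique winner.*

*Proof.* We measure scores in units. Choose $N\ge31$ such that
$$\frac{18}{24N+10}<1-\theta<\frac{19}{24N+15}. \tag{2}$$
Consecutive intervals in (2) overlap, and their union is $(0,19/759)$. As $1-\theta<2r\le 1/40$, such an $N$ exists.

The leading score will stay in $[24N+10,\,24N+15]$. By (2), a candidate who trails by at most 18 is then strictly above the threshold, and one who trails by at least 19 is strictly below it.

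*One phase.* Label the candidates $a,b,c,d,e$ in any way, and consider the following nine steps. Orders are listed from best to worst. The true scores are the entries shown plus $24N-8$.

| Step | Order of movers | Move | Units | Scores of $a,b,c,d,e$ afterwards |
|---|---|---|---|---|
| start | | | | 23, 5, 4, 4, 4 |
| 1 | $c\,d\,b\,a\,e$ | $c\to b$ | 3 | 23, 8, 1, 4, 4 |
| 2 | $d\,c\,b\,a\,e$ | $d\to b$ | 3 | 23, 11, 1, 1, 4 |
| 3 | $e\,c\,b\,a\,d$ | $e\to b$ | 4 | 23, 15, 1, 1, 0 |
| 4 | $e\,b\,a\,c\,d$ | $a\to b$ | 4 | 19, 19, 1, 1, 0 |
| 5 | $e\,c\,a\,b\,d$ | $a\to c$ | 3 | 16, 19, 4, 1, 0 |
| 6 | $e\,d\,a\,b\,c$ | $a\to d$ | 3 | 13, 19, 4, 4, 0 |
| 7 | $c\,b\,a\,d\,e$ | $b\to c$ | 1 | 13, 18, 5, 4, 0 |
| 8 | $e\,a\,b\,c\,d$ | $a\to e$ | 4 | 9, 18, 5, 4, 4 |
| 9 | $b\,a\,c\,d\,e$ | $a\to b$ | 5 | 4, 23, 5, 4, 4 |

Throughout each step, the destination and the runner-up trail by at most 18. Candidates $c,d,e$ trail by at least 19 in steps 1–3, and $e$ does so in steps 4–6. In steps 7–9 the destination is the movers' first choice. Hence every step satisfies Definition 2.

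Observe how the movers are distributed. Steps 1–3 take ten units from their first choice to their third. Steps 4–6 take ten units from their third choice to their second. Steps 7–9 take ten units from their second choice to their first.

*Joining the phases.* The initial scores of a phase depend only on the pair $(a,b)$, and its final scores are the initial scores for $(b,c)$. Form a directed multigraph on the ordered pairs of distinct candidates, with an arc $(a,b)\to(b,c)$ for each of the 120 labelings. Every vertex has in-degree and out-degree 6.

The graph is strongly connected. To go from $(a,b)$ to $(x,y)$, pick $z\notin\{a,b,x,y\}$ and $z'\notin\{b,z,x,y\}$, and follow the consecutive pairs of $a,b,z,z',x,y$. So there is an Eulerian circuit, and we run the phases in its order.

During the circuit, each row of the table is performed exactly once by each preference order. For every order, then, exactly ten units leave each of its top three candidates, and exactly ten arrive.

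*The initial profile.* For each order, place 10 units on its second choice, 10 on its third, and $N-20$ on its first. All scores now equal $24N$.

Let $a,b,c,d,e$ be the first labeling of the circuit. Select three orders that begin with $b\,a$, and four orders that begin with each of $c\,a$, $d\,a$ and $e\,a$. In each selected order, shift one unit from its first choice to $a$. This gives the scores in the first row. Every order still has at least ten units on each of its top three candidates, so the required movers are always available.

After one circuit, each order has its original number of units on each candidate. Keep these units in first-in, first-out queues. The circuit then acts as a fixed permutation of the queue positions, so some number of repetitions restores the profile itself. Every queue is served in every circuit, so every unit moves. Finally, each candidate plays the role of $a$ in some phase. ∎

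The five-candidate boundary also holds for the $\ell_\infty$ distance, where the total mass is 1 and $\tau=\max_c s(c)-2r$. The proof of Theorem 3 applies with $\theta=1$, up to an additive constant in $\tau$. In Theorem 5, replace (2) by $18<240rN<19$, which has a solution $N\ge31$ for every $0<r\le1/400$.

### 5.2 Arbitrary uncertainty levels

**Theorem 6.** *For every $r>0$, some WCR game with common level $r$ has a robust cycle. As $r\to\infty$, there are such games with $(\sqrt{8/3}+o(1))\,r$ candidates. Consequently $m^*(r)/r\to\sqrt{8/3}$.*

Here is the idea. Two crowds of mass 1 meet at one candidate, and then one of them leaves. The threshold rises and falls by about $\theta$. This allows a marginal candidate to collect mass $\theta$ of supporters and then lose them.

These voters fall to the bottom of a long list of candidates. They later climb it one candidate at a time, as members of a crowd, making about $m$ moves each. A meeting uses two moves of mass 1, and about $3m/4$ marginal candidates can take part in an average meeting. The process sustains itself when $\frac34m\cdot\theta\cdot m\approx2$.

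We first describe the movements without reference to scores.

**Definition 3 (Schedule).** A schedule has finitely many *sites*, some of which are *homes*, and finitely many groups of *travelers*. Each group has a *route*: a sequence of at least two distinct sites, of which only the first is a home. The last site is the group's *target*. To *advance* is to move to the next site of the route. Each home belongs to travelers of total mass at most 1.

The schedule is a cyclic sequence of rounds, after which every group is back where it began. At the start of a round, each site holds mass at most 1. One non-home site, the *stage*, holds mass exactly 1, called the *host*. The round has four parts.

- **(a)** Some groups outside the host, the *finishers*, advance to their targets. These targets were vacant, and each receives mass at most $\theta$.
- **(b)** Other travelers of total mass exactly 1, the *guest*, advance to the stage.
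- **(c)** The finishers return home.
- **(d)** Some groups that have not yet moved in this round advance to *new* sites. These sites were vacant at the start of the round and were not used in (a). Each receives mass at most 1. The whole host advances to one new site, and the next stage is a new site.

The schedule is *clear* if every round satisfies two conditions.

- **(C1)** No site beyond the stage on a guest's route is new, used as a target in (a), or occupied at the start of the round.
- **(C2)** When a group moves in (c) or (d), no site beyond its destination on its route is new, or occupied by non-finishers at the end of (b).

The next two lemmas are proved in Appendices I and II.

**Lemma 7.** *A clear schedule with $K$ sites yields a robust cycle with $K+\lceil\theta K\rceil+1$ candidates.*

**Lemma 8.** *Let $h\ge12$ be a multiple of 4, let $H=\binom h2$, and let $k\ge3$ be an integer with*
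$$\theta\,(H-4h)(12k^4-32k^3)\ge1. \tag{3}$$
*Then there is a clear schedule with $4hk^2+O(kH^2)$ sites.*

*Proof of Theorem 6.* For any $r>0$, condition (3) holds with $h=12$ and $k$ large enough. This proves existence.

Now fix $h$, let $r\to\infty$, and take the least $k$ that satisfies (3). Then $k^2=(1+o(1))\,r/\sqrt{12(H-4h)}$. The number of sites is $K=(1+o(1))4hk^2$, and $\theta K\to0$. The cycle therefore uses
$$\left(\frac{4h}{\sqrt{12(H-4h)}}+o(1)\right)r$$
candidates. As $h\to\infty$, the coefficient tends to $4/\sqrt6=\sqrt{8/3}$. Theorem 4 gives the matching lower bound. ∎

## 6 Discussion and Related Work

The model, the WCR rule and the question are due to Meir [1]. His Proposition 10 is the closest earlier negative result. It uses six candidates, the $\ell_\infty$ distance and two different uncertainty levels. Our split of movers into two classes is modeled on the compromise and opportunity moves of [1, 2]. Voting for the best of a fixed number of front-runners is the related pragmatist rule studied by Reijngoud and Endriss [3].

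Lev et al. [4] extended the convergence theorem for local dominance to nested beliefs whose possible ties form cliques. Their result does not cover WCR voters, who may abandon an undominated vote.

Several other Plurality dynamics are known to cycle. Simultaneous replies can cycle in finite electorates [5]. Kloeckner [6] and Weigel, Berriaud and Wattenhofer [7] give cycles under synchronous updates with other response rules. Surugue and Destercke [8] give one for voters who count favorable and unfavorable possible states. To our knowledge, no earlier work settles the WCR question for a common uncertainty level.

### 6.1 Conclusion and Future Directions

Agreement on who can win does not make WCR voting acyclic. We located the boundary exactly for small $r$, and asymptotically for large $r$.

**The order of moves.** With a common level, some order of moves always reaches an equilibrium. If everybody responds at once, the candidates outside $W$ lose all their votes and never return. Under repeated steps of this kind, $W$ shrinks until it is stable. Our cycles instead use voters who react at very different times. We do not know whether a fixed round-robin order can cycle.

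**Intermediate uncertainty.** The exact value of $m^*(r)$ remains open in general. In particular, we have not determined the range of $r$ for which five candidates suffice.

## Appendix I: From Schedules to Cycles

*Proof of Lemma 7.* The candidates are the $K$ sites, $\lceil\theta K\rceil$ *depots*, and one more candidate $z$. Put
$$\eta=\frac{\theta}{8K},\qquad X_0=1+\theta+\frac{3\eta}2,\qquad \beta=\frac{\theta X_0}{1-\theta}.$$
There are four kinds of voters. The unspecified parts of their orders are arbitrary.

- *Travelers* rank the sites of their route above all other candidates, with later sites preferred to earlier ones.
- Each non-home site $c$ has mass $\theta$ of *fans*, who rank $c$ first and a depot second. Each depot serves fans of total mass at most 1.
- Each non-home site $c$ has mass $2\eta$ of *scouts*, who rank $z$ first and $c$ second. The total mass of scouts is at most $\theta/4$.
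- *Fixed voters* stay on their first choice. Every candidate has mass $\beta$ of them. Each home and each depot has a further $\theta+\eta$, and $z$ has a further $\theta/4$.

The words "occupied" and "vacant" refer to travelers only. Call $s(c)-\beta$ the *height* of $c$, and let $X$ be the largest height. By the choice of $\beta$, a candidate is a possible winner exactly when its height is at least $\theta(X-X_0)$. We call this number the *bar*. Homes and depots always have heights in $[\theta+\eta,\,1+\theta+\eta]$, and $z$ has height in $[\theta/4,\,\theta/2]$.

We maintain the following invariant at the start of each round.

- The stage holds its scouts and mass $\theta-\eta$ of its fans, so its height is $1+\theta+\eta$.
- Every other occupied non-home site holds mass $\theta-\eta$ or $\theta$ of its fans.
- All remaining fans are at their depots, and all remaining scouts are at $z$. In particular, vacant non-home sites have height 0.

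A round is carried out in six parts. Throughout, no candidate other than the stage exceeds height $1+\theta+\eta$, and the stage determines $X$.

1. Initially $X=1+\theta+\eta$, so the bar is negative. The finishers move to their targets, and mass $\theta-\eta$ of fans moves to each new site. All these voters move to their first choice.

2. The remaining fans of the stage join it. Now $X=1+\theta+2\eta$, and the bar is $\theta\eta/2>0$.

3. The guest moves to the stage. By (C1), every site that a guest prefers to the stage has height 0, which is below the bar.

   We pause when mass $3/4$ has arrived. The bar is then $\theta(3/4+\eta/2)$, strictly between $\theta/2$ and $\theta-\eta$. So $z$ is below the bar and the new sites are above it. The scouts of the new sites move to them, raising their heights to $\theta+\eta$. Then the rest of the guest arrives.

4. Now $X=2+\theta+2\eta$, and the bar $\theta+\theta\eta/2$ lies strictly between $\theta$ and $\theta+\eta$. Homes, depots and new sites are above it. Any other site that holds no non-finishers has height at most $\theta$, and is below it.

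   By (C2), the finishers can go home, and all groups in (d) except the host can advance. After that, the fans of every site that is vacant and not new return to their depots.

5. The host advances. The bar falls to $\theta\eta/2$, and the host's destination stays above it. By (C2) and part 4, every site that the host prefers to its destination has height 0.

6. The bar is now below $\theta/4$, so $z$ is above it. All scouts except those of the next stage return to $z$. This only lowers the bar.

The invariant is restored. All the comparisons above are strict throughout each move, and the stage and the depots are always strictly above the bar. Moving voters of different orders one after another therefore gives steps that satisfy Definition 2.

It remains to check periodicity. The mass of fans on an occupied site is $\theta$ if it has served as the stage since it was last new, and $\theta-\eta$ otherwise. So the positions of fans and scouts are periodic along with those of the travelers. We obtain a robust cycle, and a small perturbation makes all masses rational. ∎

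## Appendix II: Constructing a Clear Schedule

*Proof of Lemma 8.* Note that $H$ is even and $H>4h$.

**Blocks and epochs.** Take $h$ *blocks* of $4k^2$ sites each, and call these sites *public*. Divide each block into four cells of $k^2$ sites, labeled by $\{0,1\}^2$. Enumerate the unordered pairs of blocks as $P_e$, for $e\in\mathbb Z_H$.

The schedule consists of $H$ *epochs*, also indexed by $\mathbb Z_H$. A block *rests* in epoch $e$ if it belongs to $P_e$ or $P_{e-1}$. Otherwise it is *active*.

Each epoch consists of lap 0 followed by lap 1. For even $e$, the stages of lap $i$ are, in order:

1. two *private* sites;
2. for each active block in turn, the $2k^2$ sites of its cells $(i,1)$ and $(i,0)$, taken alternately and starting with $(i,1)$;
3. two more private sites.

For odd $e$, use the cells $(1,i)$ and $(0,i)$ instead. Each private site is a stage only once in the whole schedule. Rounds are numbered from 1 within each epoch.

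**Teams.** For each $e\in\mathbb Z_H$ and $i\in\{0,1\}$ there is a *team* $(e,i)$ of mass 1, with its own home and its own *waiting site*. The team first travels together, as follows.

- It leaves home in part (d) of the round before lap $i$ of epoch $e$, and is the host throughout this lap.
- In the last round of the lap it advances to its waiting site.
- In epoch $e+1$ it is the guest in the odd-numbered rounds if $i=0$, and in the even-numbered rounds if $i=1$.

If $e$ is even, the public sites that the team hosts lie in cells with first coordinate $i$. Those that it visits as a guest lie in cells with first coordinate $1-i$. If $e$ is odd, the same holds for the second coordinate. Hence no site is repeated. Both blocks of $P_e$ rest in epochs $e$ and $e+1$, so this part of the route avoids them.

**Slots.** Cut each run of $2k^2$ consecutive stages from one block into $k$ *legs* of $2k$ rounds. A leg is *usable for* $f\in\mathbb Z_H$ if it lies in a block of $P_f$ and both blocks of $P_f$ are active in its epoch. A *slot for* $f$ is a pair $(t,x)$ such that:

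- round $t$ has one of the positions $4,\dots,2k-1$ in a leg usable for $f$;
- $x$ is a site in the other block of $P_f$;
- the guest of round $t$ does not visit $x$ later in this epoch.

Exactly $2h-3$ pairs of blocks intersect $P_f$. So both blocks of $P_f$ are active in at least $H-4h$ epochs, and epochs $f$ and $f+1$ are not among them.

Fix such an epoch. There are $32k^4$ ways to choose a stage in one of the two blocks and a site $x$ in the other. Each guest visits $2k^2$ sites of each block, so $8k^4$ unordered pairs of sites, one from each block, have the same guest. For each such pair, exactly one order violates the third requirement.

The first requirement excludes four rounds in each of $4k$ legs, and hence at most $64k^3$ further choices. In total there are at least $(H-4h)(24k^4-64k^3)$ slots for $f$.

Give $(H-4h)(12k^4-32k^3)$ of these slots to each of the teams $(f,0)$ and $(f,1)$. Divide each team equally into groups, one per slot. By (3), each group has mass at most $\theta$.

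**Completing the routes.** Each team $(f,i)$ owns a *leg site* for every leg usable for $f$, and a *position site* for each of the $2k$ positions in a leg. After its last stage as a guest, the group with slot $(t,x)$ proceeds as follows.

- In part (d) of the first round of epoch $f+2$, it advances to the leg site for the leg containing $t$.
- In part (d) of the third round of that leg, it advances to the position site for the position of $t$.
- In round $t$ it is a finisher with target $x$, and returns home.

The whole team is home before the last round of epoch $f-1$, so the schedule is periodic. There are $4hk^2$ public sites and $8H$ private sites. Each of the $2H$ teams owns at most $2+4kH+2k$ further sites. This gives the stated count.

**The rounds are well formed.** Let $c_t$ be the stage of round $t$, with rounds now indexed cyclically through the whole schedule. Apart from targets used in round $t$ and sites owned by a team, the only sites that are occupied or new in round $t$ are among
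$$Z_t=\{c_{t-2},\,c_{t-1},\,c_t,\,c_{t+1}\}.$$
Each member of $Z_t$ is private or is a stage of the current lap. The site $c_{t+1}$ is vacant at the start of the round.

If round $t$ has finishers, then $Z_t$ lies in the current leg and all targets lie in other blocks. The targets are therefore vacant and not new. Different values of $f$ use different blocks for their targets in this round, so each target receives only one group.

Waiting sites and leg sites are filled once per period. The position sites of a team are emptied before the end of each leg. All these sites are thus vacant when they are to be filled.

**Condition (C1).** Beyond $c_t$, the guest's route contains three kinds of sites.

- Its later stages $c_{t+2},c_{t+4},\dots$ in this epoch are not in $Z_t$. They are not targets in this round, by the definition of a slot.
- Its leg sites and position sites are vacant and not new, since the team is still traveling together.
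- Its targets lie in resting blocks, which contain no stage and no target used in this epoch.

**Condition (C2).** In each case below, the sites owned by the team that lie beyond the destination on the mover's route are vacant after (b), and are not new. For a finisher, this holds because her waiting site and leg site were vacated in earlier rounds, and her position site in part (a). It remains to check $Z_t$.

- *The host advances within its lap.* The members of $Z_t$ from this lap are at or behind its destination. The others are private sites of the previous lap, which are not on its route.
- *A lap ends.* The guest has just vacated $c_{t-2}$. The private sites $c_{t-1}$ and $c_t$ are behind the old host and are not on the new host's route. The private site $c_{t+1}$ is the new host's destination. It is not on the old host's route: either it lies in the same epoch, or it opens the next epoch, whose first guest is the team that hosted lap 0.
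- *A group advances to a leg site.* This happens in the first round of an epoch, when $Z_t$ consists of private sites. None of them lies further along the route.
- *A group advances to a position site.* Here $Z_t$ lies in the current leg. The only site further along the route is the target, which is in another block.
- *A finisher of team $(f,i)$ returns home.* Again $Z_t$ lies in the current leg, and hence in one block of $P_f$. Her route meets the blocks of $P_f$ only at her target, which is in the other block.

Thus the schedule is clear. ∎
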